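# A Short Proof of Selection Consistency for Bayesian Subset Regression

Claude

*Autonomous unpublished manuscript*

Liang, Song, and Yu (2013) showed that thresholding marginal inclusion probabilities gives sure screening and consistent variable selection in high-dimensional logistic, probit, normal, Poisson, and exponential regression. They assume bounded predictors, $\ell_1$-bounded coefficients, growth and sparsity conditions, and an identifiability condition. Their proof rests on a posterior convergence theorem that requires sieves, covering numbers, and tests. This article gives a self-contained proof that uses none of these. By log-concavity, the exact posterior density is at most a controlled multiple of the square root of the prior density times the likelihood ratio, and integrating this bound yields the theorem. The resulting probability bounds are sharper, and a restriction on Poisson and exponential regression disappears. The original statement needs two qualifications, which are justified by counterexamples. Its tolerance cannot tend to zero arbitrarily fast, and if identifiability is assumed only along one sequence of radii, that sequence must satisfy a rate condition.

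KEY WORDS: Generalized linear model; Log-concavity; Marginal inclusion probability; Posterior consistency; Sure screening.

## 1. INTRODUCTION

Let $D^n=(y^{(i)},x^{(i)})_{i=1}^n$ consist of $n$ independent copies of a response $y$ and a predictor vector $x=(x_1,\ldots,x_{P_n})'$. Given $x$, the response follows a generalized linear model (GLM),

$$f(y|\theta)=\exp\{a(\theta)y+b(\theta)+h(y)\},\qquad \theta=x'\beta^*. \tag{1}$$

Both $\beta^*$ and the law of $x$ may depend on $n$. We treat the five models covered by Liang, Song, and Yu (2013), hereafter LSY.

| Model | $\log f(y\mid\theta)$, up to a term free of $\theta$ |
|---|---|
| Logistic | $y\theta-\log(1+e^\theta)$ |
| Probit | $y\log\Phi(\theta)+(1-y)\log\Phi(-\theta)$ |
| Normal, known variance $\tau^2$ | $-(y-\theta)^2/(2\tau^2)$ |
| Poisson, log link | $y\theta-e^\theta$ |
| Exponential, log link | $-ye^{-\theta}-\theta$ |

In each case $a$ and $b$ are continuously differentiable and $\log f(y|\theta)$ is concave in $\theta$.

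LSY put a prior on subsets of the predictors and select those predictors whose posterior inclusion probability exceeds a threshold. Their main result, Theorem 3.1, says that this rule recovers the causal predictors. The hard step is to show that the posterior concentrates near the true density, and for this they invoke Theorem 2 of Jiang (2007), which follows the testing and entropy method of Ghosal, Ghosh, and van der Vaart (2000).

That method has been simplified in two directions. The first keeps the ordinary posterior and sums powers of prior probabilities over a cover by small sets (Walker 2004; Walker, Lijoi, and Prünster 2007; Martin and Hong 2012; Jiang 2014). The second needs no cover, but changes the posterior by raising the likelihood to a power below one (Walker and Hjort 2001; Zhang 2006; Bhattacharya, Pati, and Yang 2019). For sparse GLMs, Jeong and Ghosal (2021) obtain contraction rates for both kinds of posterior. Lee, Chae, and Martin (2024) and Li and Lu (2026) prove selection consistency with other priors, under eigenvalue and signal-strength conditions that LSY do not impose.

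This article shows that the short calculation available for fractional posteriors also applies to the ordinary posterior of LSY. Its contributions are the following.

- We bound the posterior density at every point, by applying concavity on a single cube. The device of moving a fraction $1/n$ of the way toward a fixed convex set comes from online learning (Blum and Kalai 1999; Hazan, Agarwal, and Kale 2007). Kakade and Ng (2004) give related lower bounds on the marginal likelihood of a GLM.
- We deduce LSY's theorem, with the two qualifications explained in Section 3, without using any posterior convergence theorem.
- We remove the factors $P_n$ and $s_n$ (the true model size) from their probability bounds, and treat all five models under the same conditions.

Section 2 sets up the model and states the bounds on the posterior. Section 3 states the selection theorem. Section 4 compares the proof with earlier ones, and Section 5 discusses its scope. The complete proof is in Appendices A.1–A.3.

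## 2. BAYESIAN SUBSET MODELING

### 2.1 The Prior, the Posterior, and the Conditions

A model is a set $\xi\subset\{1,\ldots,P_n\}$, and it is *admissible* if $|\xi|<K_n$, for a given integer $K_n$. Its coefficient vector $\beta\in\mathbb R^\xi$ is extended by zeros to $\mathbb R^{P_n}$. LSY's prior on admissible models is

$$\Pi(\xi)\propto\nu_n^{|\xi|}(1-\nu_n)^{P_n-|\xi|},\qquad \nu_n=\frac1{1+P_n^\gamma\sqrt{2\pi}}.$$

Given $\xi$, the coefficients are independent centered normal variables with variance $e^{C_0/|\xi|}/(2\pi)$, where $C_0>0$ is a constant. Their joint density is

$$\phi_\xi(\beta)=\exp\{-C_0/2-\pi e^{-C_0/|\xi|}\|\beta\|_2^2\}. \tag{2}$$

For the empty model, $\mathbb R^\xi$ is one point of unit volume and $\phi_\xi=1$. Define

$$p(\xi,\beta)=\Pi(\xi)\phi_\xi(\beta),\qquad R(\beta)=\prod_{i=1}^n\frac{f(y^{(i)}|x^{(i)\prime}\beta)}{f(y^{(i)}|x^{(i)\prime}\beta^*)},\qquad g=pR.$$

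We abbreviate $\sum_{|\xi|<K_n}\int_{\mathbb R^\xi}\cdots\,d\beta$ to $\int$. The posterior $\Pi(\cdot|D^n)$ then has density $g/Z$, where $Z=\int g$.

Write $a_n\prec b_n$ if $a_n/b_n\to0$. Let $r_n=\lceil P_n\nu_n\rceil$ and $\Delta(k)=\min_{|\xi|=k}\sum_{j\notin\xi}|\beta_j^*|$. The following conditions are assumed for all large $n$.

(A$_1$) $n^{\delta_0}\prec P_n$ for some $\delta_0>0$.

(A$_2$) $|x_j|\le1$ for all $j$, and $\|\beta^*\|_1\le B$ for a constant $B\ge1$.

(B$_1$) $\log P_n\le C_1n^\alpha$ for some $C_1>0$ and $\alpha\in(0,1)$.

(B$_2$) $\Delta(r_n)\le e^{-C_2r_n}$ for some $C_2>0$.

(B$_3$) $C_2^{-1}\log n\le r_n\le K_n\prec n^\zeta$ for some $0<\zeta<\min(1-\alpha,\delta_0)$.

LSY assume all of these. They also require comparable column norms and, for Poisson and exponential regression, $\zeta<\alpha/4$. We need neither.

Our bounds are expressed through

$$H_n=K_n\log P_n+n\Delta(K_n-1).$$

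By (B$_2$) and (B$_3$), $\Delta(r_n)\le1/n$. Thus $H_n\le K_n\log P_n+1$ if $r_n<K_n$. If $r_n=K_n$, dropping the smallest retained coefficient gives $\Delta(K_n-1)\le1/n+B/r_n\to0$. Since (B$_1$) and (B$_3$) give $K_n\log P_n\prec n^{\alpha+\zeta}$, in both cases

$$H_n\prec n. \tag{3}$$

### 2.2 Posterior Consistency

Throughout, $C$ denotes a positive constant that may change from one occurrence to the next. It does not depend on $n$, $\xi$, $\beta$, $\epsilon$, or the data.

**Lemma 2.1.** (Square-root bound) *Assume (A$_1$), (A$_2$), and (B$_1$)–(B$_3$). For all large $n$, we have $\int\sqrt p\le e^{CH_n}$, and there is an event $G_n$ with $\Pr(G_n^c)\le e^{-n}$ on which*

$$\frac{g(\xi,\beta)}Z\le e^{CH_n}\sqrt{g(\xi,\beta)}\qquad\text{for all admissible }\xi\text{ and all }\beta\in\mathbb R^\xi. \tag{4}$$

Let $d(\beta)\in[0,\sqrt2]$ be the Hellinger distance between the laws of $(y,x)$ under $\beta$ and under $\beta^*$, that is, the $L_2$ distance between the square roots of their densities. By independence,

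$$E\sqrt{R(\beta)}=\{1-d^2(\beta)/2\}^n\le e^{-nd^2(\beta)/2}. \tag{5}$$

Combining (4) and (5) gives the next result.

**Lemma 2.2.** (Posterior consistency) *Under the conditions of Lemma 2.1, for all large $n$,*

$$E\int e^{nd^2/2}\,\frac gZ\le e^{CH_n}. \tag{6}$$

*Consequently, $E\,\Pi(d>\epsilon|D^n)\le e^{CH_n-n\epsilon^2/2}$ for every $\epsilon>0$.*

## 3. BAYESIAN VARIABLE SELECTION

### 3.1 Identifiability

Let $\xi_*$ be the set of causal predictors, and let $s_n=|\xi_*|$ and $e_j=I(j\in\xi_*)$. The marginal inclusion probabilities and the selected model are

$$q_j=\Pi(j\in\xi|D^n),\qquad \widehat\xi_{\hat q}=\{j:q_j>\hat q\}.$$

Identifiability is measured by the posterior probability of being close to the true density while misclassifying a predictor:

$$\rho(\epsilon)=\max_{j}\Pi\{I(j\in\xi)\ne e_j,\ d(\beta)\le\epsilon\,|\,D^n\}.$$

Let $\epsilon_n\in(0,1]$ satisfy $\log P_n\prec n\epsilon_n^2$. LSY assume that $\rho(\epsilon_n)$ vanishes as $n\to\infty$ and $\epsilon_n\to0$, and their proof uses this as a bound that holds with probability one. The limit can be understood jointly in the sample size and the radius, or along the given sequence. We treat both.

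(C$_1$) (Joint limit) $\epsilon_n\to0$, and for every $\delta>0$ there is an $\epsilon>0$ such that $\Pr\{\rho(\epsilon)\le\delta\}=1$ for all large $n$.

(C$_1'$) (Limit along the sequence) $H_n\prec n\epsilon_n^2$, and for every $\delta>0$, $\Pr\{\rho(\epsilon_n)\le\delta\}=1$ for all large $n$.

### 3.2 Sure Screening and Consistency

**Theorem 3.1.** *Consider any of the five models of Section 1. Assume (A$_1$), (A$_2$), (B$_1$)–(B$_3$), and either (C$_1$) or (C$_1'$). Fix $c\in(0,1/2)$, $\delta>0$, and $\hat q\in(0,1)$, and put $\eta_n=e^{-0.5cn\epsilon_n^2}$. Then, for all large $n$:*

(i) $\Pr\big(\max_j|q_j-e_j|\ge\delta+\eta_n\big)\le\eta_n$.

(ii) (Sure screening) $\Pr(\xi_*\subset\widehat\xi_{\hat q})\ge1-\eta_n$.

(iii) (Consistency) $\Pr(\xi_*=\widehat\xi_{\hat q})\ge1-\eta_n$.

*Under (C$_1'$), the constant $\delta$ in (i) may be replaced by any sequence $\delta_n$ such that $\Pr\{\rho(\epsilon_n)\le\delta_n\}=1$.*

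The following remarks relate this statement to LSY's.

- *Their three bounds follow.* Their part (i) has threshold $2\sqrt{\delta+\eta_n}$ and bound $P_n\eta_n$. A number $t\in[0,1]$ with $t\ge2\sqrt{\delta+\eta_n}$ satisfies $t\ge t^2\ge\delta+\eta_n$, so ours implies theirs. Their part (ii) has bound $1-s_n\eta_n$, which follows from ours if $s_n\ge1$ and is trivial otherwise. Their part (iii) has $\hat q=0.5$ and bound $1-P_n\eta_n$.

- *The rate condition.* With the joint limit, no rate condition is added to LSY's. The condition $H_n\prec n\epsilon_n^2$ in (C$_1'$) is not printed in their article, but it corresponds to conditions (10) and (13) of the theorem of Jiang (2007) that they invoke. When $r_n<K_n$ it reduces to $K_n\log P_n\prec n\epsilon_n^2$, which holds for their suggested rate $\epsilon_n=n^{-(1-\alpha-\zeta)/2}$. Example 1 in Appendix A.4 shows that the theorem is false if this condition is deleted.

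- *The tolerance.* LSY state part (i) for any $\delta_n>0$. Their proof needs $\delta_n$ to bound $\rho(\epsilon_n)$, as every positive constant eventually does. Example 2 shows that arbitrary sequences cannot be allowed.

- *Identifiability in probability.* Without the probability-one bound on $\rho$, the proof still gives (i) whenever $H_n\prec n\epsilon_n^2$, with $\Pr\{\rho(\epsilon_n)>\delta\}$ added to the right side. For such $\epsilon_n$, convergence of $\rho(\epsilon_n)$ to zero in probability therefore suffices for $\Pr(\xi_*=\widehat\xi_{\hat q})\to1$.

- *The fitted density.* As in Jiang (2007), $d$ is evaluated at a posterior draw $(\xi,\beta)$. One may instead use the distance $d_\xi$ of the posterior mean density within model $\xi$. Convexity of the squared Hellinger distance and Jensen's inequality give $e^{nd_\xi^2/2}\le E(e^{nd^2/2}|\xi,D^n)$. Hence (6) and the theorem hold for that definition too.

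## 4. WHY IS THIS PROOF SIMPLER?

The argument behind LSY's theorem truncates the coefficient space, bounds the prior mass of the discarded part, and covers the rest by Hellinger balls. It then uses tests against those balls and a lower bound on the prior mass of a divergence neighborhood of the truth. The covering step depends on how fast $a'$ and the mean function grow, so it must be checked model by model. This is the source of the restriction $\zeta<\alpha/4$.

The closest simplification is that of Walker (2004). Its starting point is that a posterior probability, being at most one, is bounded by its own square root. Square roots of prior weights play a similar role in Barron and Cover (1991). For a continuous prior, that argument must first cut the parameter space into small Hellinger cells, then control an integrated likelihood on each cell, and finally sum over the cells.

Lemma 2.1 gives the square-root inequality directly for the posterior *density*, so all three steps disappear. The cellwise estimate becomes the elementary formula (5), and the sum over cells becomes a Gaussian integral. The log-likelihood is differentiated only once, and only on $[-B,B]$. Concavity handles all other parameter values, which is why one argument serves for all five models.

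## 5. DISCUSSION

The proof uses three properties of the GLM: a concave log-likelihood, a score of order $1+|y|$ on $[-B,B]$, and an exponential moment of $y$ that is uniformly bounded on that interval. It applies unchanged to any model of the form (1) with these properties.

Two limitations are shared with the original proof. First, the result concerns the exact posterior. We make no claim about the approximation by the extended Bayesian information criterion that LSY use for computation. Second, identifiability is a strong assumption on the posterior itself, and we do not derive it from conditions on the design. For selection consistency under such conditions, see Lee, Chae, and Martin (2024) and Li and Lu (2026).

## APPENDIX: THEORETICAL PROOFS

### A.1 Proof of Lemma 2.1

By (A$_1$) and (B$_3$), for large $n$ we have $2\le r_n\le K_n\le\min(n,P_n/2)$, $\log n\le\delta_0^{-1}\log P_n$, and $H_n\ge K_n$.

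*Step 1: The prior.* There are at most $\sum_{k<K_n}P_n^k\le e^{H_n}$ admissible models. Since $2\le r_n\le P_n/2$, the odds $w=\nu_n/(1-\nu_n)$ lie in $[1/P_n,1]$. Hence

$$\Pi(\xi)=w^{|\xi|}\Big/\sum_{|\xi'|<K_n}w^{|\xi'|}\ge e^{-2H_n}.$$

By (2), $\phi_\xi(u)\ge e^{-C_0/2-\pi B^2}$ when $\|u\|_1\le B$, and the integral of $\sqrt{\phi_\xi}$ over $\mathbb R^\xi$ is at most $2^{|\xi|/2}e^{C_0/4}$. Therefore

$$\int\sqrt p\le e^{CH_n},\qquad\text{and}\qquad p(\xi,u)\ge e^{-CH_n}\ \text{ if }\|u\|_1\le B. \tag{A.1}$$

*Step 2: The likelihood on a bounded set.* Since $|x'\beta^*|\le B$, in each of the five models there are constants $\lambda,M>0$ with $Ee^{\lambda|y|}\le e^M$. By Markov's inequality, the event

$$G_n=\Big\{\lambda\sum_{i=1}^n|y^{(i)}|\le(M+1)n\Big\}$$

has $\Pr(G_n^c)\le e^{-n}$. We work on $G_n$ from now on.

For $|\theta|\le B$, the score satisfies $|a'(\theta)y+b'(\theta)|\le C(1+|y|)$. If $\|u\|_1\le B$, then $x'u$ and $x'\beta^*$ lie in $[-B,B]$ and differ by at most $\|u-\beta^*\|_1$. The mean value theorem gives $\log R(u)\ge-Cn\|u-\beta^*\|_1$. Together with (A.1), this yields

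$$g(\xi,u)\ge\exp\{-CH_n-Cn\|u-\beta^*\|_1\}\qquad\text{if }\|u\|_1\le B. \tag{A.2}$$

*Step 3: Concavity.* Fix an admissible $\xi$ and any $\beta\in\mathbb R^\xi$. Each $u\in[0,1/n]^\xi$ has $\|u\|_1\le1\le B$, so $\|u-\beta^*\|_1\le2B$, and (A.2) gives $g(\xi,u)^{1/n}\ge e^{-CH_n}$. Because $\log g(\xi,\cdot)$ is concave,

$$g\big(\xi,(1-\tfrac1n)\beta+\tfrac1nu\big)\ge g(\xi,\beta)^{1-1/n}g(\xi,u)^{1/n}\ge e^{-CH_n}g(\xi,\beta)^{1-1/n}.$$

As $u$ varies, the point on the left fills a cube of volume $n^{-2|\xi|}\ge e^{-2H_n/\delta_0}$. Integrating over this cube gives

$$Z\ge e^{-CH_n}g(\xi,\beta)^{1-1/n}. \tag{A.3}$$

Now let $\xi^\circ$ attain $\Delta(K_n-1)$, and let $\beta^\circ$ be the restriction of $\beta^*$ to $\xi^\circ$. Then $\|\beta^\circ\|_1\le B$ and $n\|\beta^\circ-\beta^*\|_1\le H_n$. Applying (A.2) and (A.3) at this point gives $Z\ge e^{-CH_n}$. Combining this with (A.3) at an arbitrary point, we obtain

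$$Z\ge e^{-CH_n}\max\{1,g^{1-1/n}\}\ge e^{-CH_n}\sqrt g$$

for $n\ge2$. This is (4). $\square$

### A.2 Proof of Lemma 2.2

Use (4) on $G_n$, and use $d^2\le2$ on $G_n^c$. By Tonelli's theorem, (5), and (A.1),

$$E\int e^{nd^2/2}\frac gZ\le e^n\Pr(G_n^c)+e^{CH_n}\int e^{nd^2/2}\sqrt p\;E\sqrt R\le1+e^{CH_n}\int\sqrt p\le e^{CH_n}.$$

The second assertion follows from $I(d>\epsilon)\le e^{n(d^2-\epsilon^2)/2}$. $\square$

### A.3 Proof of Theorem 3.1

Under (C$_1$), let $\epsilon$ be the constant that corresponds to $\delta$. Under (C$_1'$), let $\epsilon=\epsilon_n$. In either case $H_n\prec n\epsilon^2$, by (3) or by assumption. Also, for large $n$, we have $\epsilon\ge\epsilon_n$ and $\rho(\epsilon)\le\delta$ with probability one.

Put $T=\Pi(d>\epsilon|D^n)$. For large $n$, Lemma 2.2 gives $ET\le e^{-cn\epsilon^2}\le\eta_n^2$, so $\Pr(T\ge\eta_n)\le\eta_n$. For all $j$ simultaneously,

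$$|q_j-e_j|=\Pi\{I(j\in\xi)\ne e_j\,|\,D^n\}\le\rho(\epsilon)+T.$$

This proves (i), including the version with $\delta_n$.

Now apply (i) with $\delta=\frac12\min(\hat q,1-\hat q)$. Since $\eta_n\le\delta$ eventually, with probability at least $1-\eta_n$ we have $|q_j-e_j|<\min(\hat q,1-\hat q)$ for every $j$. On that event, $q_j>\hat q$ exactly when $e_j=1$. This proves (iii), and hence (ii). $\square$

### A.4 Two Counterexamples

These examples justify the qualifications in Section 3 and are not used in the proof. In both, $P_n=n$ and $\gamma=3/4$, so that $r_n$ is of order $n^{1/4}$, and $K_n=2r_n$. The conditions of Section 2.1 hold with $\delta_0=\alpha=1/2$ and $\zeta=1/3$, and all columns of the design have equal norms.

*Example 1: The rate condition in (C$_1'$) cannot be deleted.* Take normal regression with unit variance. Let $x_2,\ldots,x_n$ be independent uniform signs, and let $x_1=x_2$. Put $\beta_j^*=1/r_n$ for $2\le j\le r_n+1$, and $\beta_j^*=0$ otherwise. By symmetry $q_1=q_2$, whereas $e_1\ne e_2$. Thus $\widehat\xi_{0.5}$ never equals $\xi_*$, and the conclusion of LSY's part (iii) fails. We show that nevertheless $\rho(\epsilon_n)\to0$, uniformly in the data, when $n\epsilon_n^2=(\log n)^2$.

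Let $S=\{3,\ldots,r_n+1\}$ and $m=|S|$. The variable $W=x'(\beta-\beta^*)$ is a weighted sum of independent signs. Its variance $v^2$ is at least $\|\beta_S-\beta_S^*\|_2^2$, and $EW^4\le3v^4$. The Paley–Zygmund inequality gives $\Pr(W^2\ge v^2/2)\ge1/12$, so

$$d^2(\beta)=2E(1-e^{-W^2/8})\ge(1-e^{-v^2/16})/6.$$

For large $n$, the inequality $d(\beta)\le\epsilon_n$ therefore forces $v\le10\epsilon_n<1/r_n$. In particular, $S\subset\xi$ and $\|\beta_S-\beta^*_S\|_2\le10\epsilon_n$.

Given the data, such a model $\xi$, and the other coefficients, $\beta_S$ is normal, and its precision matrix has diagonal entries at most $n+2\pi$. By Hadamard's inequality, its density is at most $n^{m/2}$. A ball of radius $t$ in $\mathbb R^m$ has volume at most $(2\pi et^2/m)^{m/2}$. Hence

$$\rho(\epsilon_n)\le\Pi(d\le\epsilon_n|D^n)\le\{200\pi e(\log n)^2/m\}^{m/2}\to0.$$

The second term of $H_n$ cannot be deleted either. If instead $K_n=r_n$ and $\epsilon_n=n^{-1/3}$, then $K_n\log P_n\prec n\epsilon_n^2$. But $v\ge1/r_n>10\epsilon_n$ on every admissible model for large $n$, so $\rho(\epsilon_n)=0$, while still $q_1=q_2$.

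*Example 2: The sequence $\delta_n$ cannot be arbitrary.* Take logistic regression with $x_j\equiv1/n$ for all $j$, $\beta^*=0$, and $\epsilon_n=n^{-1/3}$. By symmetry, $q_j=E(|\xi|\mid D^n)/n\le K_n/n\to0$, so both (C$_1$) and (C$_1'$) hold.

The logistic score is bounded by one, so $R(\beta)\ge e^{-\|\beta\|_1}$. Each of the $n$ one-predictor models thus has posterior odds at least $c_0w\ge c_0/n$ relative to the empty model, for a constant $c_0>0$. It follows that $q_j\ge c_0/\{(1+c_0)n\}$ for every dataset. If $\delta_n=\eta_n$, then for any $c>0$ this eventually exceeds $2\sqrt{\delta_n+\eta_n}$. The event in LSY's part (i) then has probability one, although $P_n\eta_n\to0$.
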